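# Optimally Reconstructing Partite Hypergraphs of Unbounded Rank Using Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a hidden $d$-partite hypergraph with positive integer weights of total $m$. Equivalently, a multiset of $m$ points is hidden in $V_1\times\cdots\times V_d$, and an additive query counts the points in a product set $S_1\times\cdots\times S_d$. With $N=|V_1|\cdots|V_d|$, the information theoretic lower bound is

$$\Omega\left(\frac{\log\binom{N+m-1}{m}}{\log (m+1)}\right).$$

Matching algorithms are known for graphs and for hypergraphs of constant rank. We prove that a randomized adaptive algorithm attains this bound for every $d$, every $m$ and all part sizes, up to an absolute constant. In particular, a Boolean function on $\{0,1\}^d$ can be reconstructed from $O(2^d/d)$ subcube sums. The result concerns the number of queries only: the algorithm does not run in polynomial time.

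The proof replaces coin weighing matrices, which cannot be embedded directly when the parts are small, by an entropy inequality for sums of integer vectors and a Sauer–Shelah lemma for linear subspaces.

## 1 Introduction

Let $V_1,\dots,V_d$ be known disjoint sets, each of size at least two. A hidden hypergraph has its edges in $V_1\times\cdots\times V_d$. The edges have positive integer weights whose sum is $m$. We wish to find the edges and their weights by asking additive queries

$$Q(S)=\text{the total weight of the edges contained in } S,$$

where $S\subseteq V_1\cup\cdots\cup V_d$. One query reveals $m$, so we assume that it is known.

This is also the problem of reconstructing a database with $m$ records and $d$ attributes from conjunctive counting queries. Such a query asks how many records have their $i$th attribute in $S_i$ for every $i$.

Put $N=\prod_i|V_i|$. A query has at most $m+1$ possible answers, so the benchmark is

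$$k(N,m)=\frac{\log\binom{N+m-1}{m}}{\log(m+1)}=
\begin{cases}\Theta\left(\dfrac{m\log(2N/m)}{\log(m+1)}\right)& m\le N,\\[3mm]
\Theta\left(\dfrac{N\log(2m/N)}{\log(m+1)}\right)& m\ge N.\end{cases}$$

To attain it, an algorithm has to obtain $\Omega(\log m)$ bits from an average query.

The case $d=1$ is coin weighing with a spring scale; see Lindström [11] and Bshouty [3]. For graphs, optimal bounds were proved by Grebinski and Kucherov [8] and by Choi and Kim [5]. Mazzawi [12] attained the bound for $d=2$ and all $m$ in deterministic polynomial time. Bshouty and Mazzawi [4] proved optimal bounds for hypergraphs of constant rank. For unbounded rank, a search in the tree of prefixes uses $O(m\log N)$ queries. Erginbas, Kang, Polito and Ramchandran [6] give an algorithm with $O(md\log n)$ queries for arbitrary hypergraphs of rank $d$ with $n$ vertices and $m$ edges. Neither of these last two bounds saves the factor $\log m$.

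We show that the whole factor can be saved in every dimension.

**THEOREM 1.1.** *There is an absolute constant $C$ such that the following holds for all $d,m\ge1$ and all parts of size at least two. A randomized adaptive algorithm, with unrestricted computation, reconstructs any $d$-partite hypergraph with positive integer weights of total $m$ with probability at least $2/3$, using at most $C\,k(N,m)$ additive queries. Every algorithm with this success probability needs $\Omega(k(N,m))$ queries.*

For example, $m$ records with $d\ge2\log m$ binary attributes can be reconstructed with $O(md/\log m)$ queries. To our knowledge, even the bound $O(2^d/d)$ for subsets of $\{0,1\}^d$ is new. The constant $C$ given by our proof is very large.

The partite assumption cannot be dropped. In Appendix B we show that general hypergraphs of unbounded rank can require a factor $\Omega(\log m)$ more additive queries than their information theoretic bound.

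Our outline follows [12]. We first solve the problem when a superset of the support is known, and then refine the support one level at a time. The known support step of [12] finds $m^{\Omega(1)}$ entries on which every subset can be queried, and runs a coin weighing algorithm on them. This is impossible for small parts. With binary parts there are only $3^d$ nontrivial queries, so such a set has $O(d)$ entries. We use three other ideas.

1. If the parities of a $t$-dimensional table of integers have constant entropy per cell, then the sum over a random subcube has entropy $\Omega(t)$.
2. If $U\subseteq\{0,1\}^r$ and $r=O(\log|U|)$, then tables of dimension $\Omega(\log|U|)$, with at most $|U|$ cells in all, determine almost all parities on $U$.
3. For larger $r$ the second statement fails. However, when the attributes are read in random order, the records on which it fails lie in tight clusters and carry correspondingly little information.

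Section 2 fixes notation and proves two tools. Section 3 treats a known support, and Section 4 gives the main algorithm. Section 5 lists open problems. Appendix A combines the cases to prove Theorem 1.1.

## 2 Preliminaries

**2.1 Notation** Logarithms are in base two, $[r]=\{1,\dots,r\}$ and $\mathbb N_0=\{0,1,2,\dots\}$. A *word* is a binary string. For $U\subseteq\{0,1\}^r$ and $F\subseteq[r]$, let $\pi_F U$ be the set of restrictions to $F$ of the words of $U$. Vectors indexed by $U$ are extended by zero to $\{0,1\}^r$. For an integer vector $z$, let $\bar z$ be its reduction modulo 2.

Given an order on the coordinates, the *leading position* of a nonzero vector is its first nonzero coordinate. The vectors of a subspace $V$ have exactly $\dim V$ different leading positions.

Random variables have finite support, and $H$ is Shannon entropy. In Sections 3 and 4, $m$ is sufficiently large.

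**2.2 Algebraic View of the Problem** Write each element of $V_i$ with $\lceil\log|V_i|\rceil$ bits. The hypergraph becomes a multiset of $m$ words of length $\ell\le2\log N$. Fixing some bits defines a product set. It therefore suffices to use *subcube queries*, which count the words that match a pattern in $\{0,1,*\}^\ell$.

A *table* is a string $\tau\in\{0,1,*,\bullet\}^r$. Its *dimension* $t$ is the number of symbols $\bullet$. For a vector $z$ on $\{0,1\}^r$, over $\mathbb Z$ or $\mathbb F_2$, define the vector $z[\tau]$ on $\{0,1\}^t$ as follows. Its entry at $y$ is the sum of $z$ over the subcube obtained by writing $y$ in the $\bullet$ positions of $\tau$. We call these $2^t$ subcubes the *cells* of $\tau$. A table of dimension zero is a subcube query.

If $\alpha$ is a table of length $t$, then $z[\tau][\alpha]$ is again a table of $z$. For a set $\mathcal G$ of vectors, put $\mathcal G[\tau]=\{z[\tau]:z\in\mathcal G\}$.

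**2.3 Prefix Search** The following procedure handles vectors with a small sum.

**LEMMA 2.1.** *Let $W$ be a known set of at most $u$ words of equal length, and let $x\in\mathbb N_0^W$ have known sum $w$. Then $x$ can be found with $O(w\log 2u)$ queries, each asking for the sum over the words with a given prefix.*

*Proof.* The prefix sets queried so far partition $W$ into regions. We maintain the sum on each region.

Take a region with a positive sum and $k\ge2$ words. Extend the empty prefix by the letter that keeps more of these words, until at most $2k/3$ remain. More than $k/3$ then remain. Query this prefix. Any two prefix sets are nested or disjoint, so every other region lies inside the new set or outside it. The answer therefore determines the sums on the two parts.

The splitting has depth $O(\log 2u)$, and at most $w$ regions are split at each depth. ■

**2.4 Entropy** We use submodularity in the following form. If each of $P$ and $Q$ determines $R$, then

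$$H(P,Q)+H(R)\le H(P)+H(Q).\tag{2.1}$$

The next lemma combines two known arguments. One is the bound of Green, Manners and Tao [9] on the entropy modulo 2 of a variable with small doubling. The other is the entropic Balog–Szemerédi–Gowers lemma [14, 7]. We include the proof.

**LEMMA 2.2.** *For jointly distributed random vectors $X,Y\in\mathbb Z^n$,*

$$\frac{H(X)+H(Y)+H(X+Y)}3\ \ge\ \frac{H(X,Y)}2+\frac{H(\bar X,\bar Y)}{60}.$$

*Proof.* First let $A_1,\dots,A_4$ be independent copies of a random integer vector $A$, and put $\eta=H(A_1+A_2)-H(A)$. Applying (2.1) to $(A_1+A_2,A_3)$ and $(A_1,A_2+A_3)$ gives

$$H(A_1+A_2+A_3)\le H(A)+2\eta.$$

Both $(A_1,A_2)$ and $(A_2+A_3,\ A_2+A_4,\ A_1+A_3+A_4)$ determine $R=2A_2-A_1$. Together they determine all four copies. Hence (2.1) gives $H(R)\le H(A)+4\eta$. Since $\bar R=\bar A_1$, we also have $H(R)\ge H(\bar A)+H(R\mid A_1)=H(\bar A)+H(A)$. Thus

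$$H(\bar A)\le4\eta.\tag{2.2}$$

Now put $S=X+Y$, $h=H(X,Y)$ and

$$\delta=2\big(H(X)+H(Y)+H(S)\big)-3h=I(X;Y)+I(X;S)+I(Y;S).$$

Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be conditionally independent copies of $(X,Y)$ given $S$. Both $(X_1,Y_2)$ and $(X_2,Y_1)$ determine

$$X_1-Y_2=X_2-Y_1=X_1+X_2-S.$$

Their joint entropy is $2h-H(S)$. By (2.1),

$$H(X_1+X_2\mid S)\le 2H(X)+2H(Y)-2h+H(S)=H(X\mid S)+\delta.$$

Applying (2.2) for each value of $S$ gives $H(\bar X\mid S)\le4\delta$. So $H(\bar X)\le4\delta+I(X;S)\le5\delta$, and likewise for $Y$. Thus $H(\bar X,\bar Y)\le10\delta$. The left side of the claimed inequality is $h/2+\delta/6$. ■

## 3 Reconstruction with a Known Support

In this section the hidden vector is supported on a known set of words.

**THEOREM 3.1.** *Fix $K\ge1$. Let $U\subseteq\{0,1\}^r$ be known, with $|U|\le m$ and $r\le K\log m$. Let $1\le B\le m$. A hidden $x\in\mathbb N_0^U$ with sum at most $Bm$ can be reconstructed, with error probability at most $m^{-2}$, using*

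$$O_K\left(\frac{m\log 2B}{\log m}\right)$$

*adaptive subcube queries.*

We need four lemmas. The first shows that subcube sums are informative. Its recursion resembles polarization [2], which was studied over the integers in [10].

**LEMMA 3.1.** *Let $Z$ be a random integer vector on $\{0,1\}^t$, and let $\sigma$ be uniform in $\{0,1,*\}^t$. Then*

$$\mathbb E_\sigma H(Z[\sigma])\ge\frac t{30}\cdot\frac{H(\bar Z)}{2^t}.$$

*Proof.* Let $Z_j=Z[\sigma_1\cdots\sigma_j\bullet\cdots\bullet]$. Put $a_j=\mathbb E_\sigma H(Z_j)/2^{t-j}$ and $b_j=\mathbb E_\sigma H(\bar Z_j)/2^{t-j}$.

If $X,Y$ are the two halves of $Z_j$, then $Z_{j+1}$ is $X$, $Y$ or $X+Y$, with equal probabilities. Any two of these determine $(X,Y)$, also modulo 2. Hence $b_{j+1}\ge b_j$. Lemma 2.2 gives $a_{j+1}\ge a_j+b_j/30$. So $a_t\ge tb_0/30$. ■

This bound is weak when few parities are uncertain. In that case we pass to a smaller table. The *rate* of a nonempty set $\mathcal G$ of $\mathbb F_2$-vectors on $\{0,1\}^t$ is $2^{-t}\log|\mathcal G|$.

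**LEMMA 3.2.** *There is a constant $c_1\in(0,1)$ such that for every large $t$ there is a family $\mathcal A_t$ of tables of length $t$ with the following properties.*

1. *It has at most $2^{(1-c_1)t}$ members, each of dimension at least $c_1t$.*
2. *If $\mathcal G$ has rate $\gamma$, then $\mathcal G[\alpha]$ has rate at least $c_1\gamma^{1/1000}$ for some $\alpha\in\mathcal A_t$.*

*Proof.* Order the coordinates lexicographically. Call a set $P$ of coordinates *free* if, under some distribution on $\mathcal G$, each coordinate in $P$ is uniform given all earlier coordinates.

There are at least $|\mathcal G|$ free sets; this is the order shattering argument of [1]. Indeed, split $\mathcal G$ by its first coordinate and use induction. A set that is free for either part is free for $\mathcal G$. A set that is free for both parts stays free when the first coordinate is added.

Let $P$ be a largest free set, let $\beta=|P|/2^t$, and let $Z$ have the corresponding distribution. Counting the sets of size at most $|P|$ gives $\gamma\le\beta\log(e/\beta)$. Hence $\theta:=\beta^{3/4}=\Omega(\gamma^{4/5})$.

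*Claim.* Let $Y$ be a random $\mathbb F_2$-vector on $\{0,1\}^a$ and let $W$ be any random variable. Suppose that a fraction $\varphi$ of the coordinates of $Y$ are uniform given $W$ and the earlier coordinates. Then $\mathbb E_\sigma H(Y[\sigma]\mid W)\ge\varphi^{2/3}$ for uniform $\sigma\in\{0,1,*\}^a$.

The claim is clear for $a=0$. Otherwise let $Y^0,Y^1$ be the halves of $Y$, with fractions $\varphi_0,\varphi_1$. For uniform $\sigma'$ of length $a-1$, induction gives

$$h_0:=\mathbb E H(Y^0[\sigma']\mid W)\ge\varphi_0^{2/3},\qquad h_1:=\mathbb E H(Y^1[\sigma']\mid W,Y^0)\ge\varphi_1^{2/3}.$$

The first symbol $0$ contributes $h_0$. The first symbols $1$ and $*$ contribute at least $h_1$ each. Together they contribute at least $h_0+h_1$, since their answers determine $Y^0[\sigma']$ and $Y^1[\sigma']$. The average is therefore at least

$$\frac{h_0+h_1+\max(h_0,h_1)}3\ge\left(\frac{h_0^{3/2}+h_1^{3/2}}2\right)^{2/3}\ge\varphi^{2/3}.$$

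For the first inequality, scale the larger of $h_0,h_1$ to 1. The left side is linear in the smaller one and the right side is convex in it, and the inequality holds at 0 and at 1. This proves the claim.

Fix $0<a<t$. Cut the coordinates into $2^{t-a}$ consecutive blocks of size $2^a$, and let $\varphi_y$ be the density of $P$ in block $y$. If some $\varphi_y\ge\theta$, then $\mathcal G[y\bullet^a]$ has rate at least $\theta$. Otherwise apply the claim to each block, with the earlier blocks as $W$. By the chain rule,

$$\mathbb E_\sigma H(Z[\bullet^{t-a}\sigma])\ge\sum_y\varphi_y^{2/3}\ge\theta^{-1/3}\beta\,2^{t-a}=\theta\,2^{t-a}.$$

So one of the tables $y\bullet^a$ or $\bullet^{t-a}\sigma$ gives rate $\Omega(\gamma^{4/5})$.

We iterate this step, starting with the family $\{\bullet^t\}$ and $c=1/2$. Suppose that we have families satisfying property 1 with constant $c$. Take $a=\lceil ct/4\rceil$ and use these families inside every table $y\bullet^a$ and $\bullet^{t-a}\sigma$. For large $t$ the new family has size at most

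$$2^{t-a}2^{(1-c)a}+3^a2^{(1-c)(t-a)}\le2^{(1-c^2/5)t},$$

and its dimensions are at least $c^2t/5$. Each iteration multiplies the exponent of $\gamma$ by $4/5$, and $(4/5)^{31}<1/1000$. ■

Next we find large tables over an arbitrary support. A table $\tau$ of dimension $t$ is *full* for a subspace $V\subseteq\mathbb F_2^U$ if $\dim V[\tau]=2^t$. Replacing a $\bullet$ by $*$ keeps a table full. A full table for a subspace of $V$, or for some $V[\tau]$, gives a full table of the same dimension for $V$.

The following is an analogue for subspaces of Pajor's form [13] of the Sauer–Shelah lemma.

**LEMMA 3.3.** *Let $U\subseteq\{0,1\}^r$. Every subspace $V\subseteq\mathbb F_2^U$ has at least $2^r\dim V$ full tables. If none has dimension $t$, then for uniformly random $F\subseteq[r]$,*

$$\dim V\le\mathbb E_F|\pi_FU|\cdot\sum_{i<t}\binom ri.\tag{3.1}$$

*Proof.* We use induction on $r$. The case $r=0$ is clear. Write a vector as a pair of halves according to the first position. Let $V_0,V_1,V_*$ be the images of $V$ under taking the first half, the second half and their sum. Let

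$$L_0=\{y:(0,y)\in V\},\qquad L_1=\{y:(y,0)\in V\},\qquad V_\bullet=L_0\cap L_1.$$

For each symbol $s\in\{0,1,*,\bullet\}$, if $\tau$ is full for $V_s$ then $s\tau$ is full for $V$. We have $\dim L_i=\dim V-\dim V_i$ and $L_0+L_1\subseteq V_*$. Therefore

$$\dim V_0+\dim V_1+\dim V_*+\dim V_\bullet\ge2\dim V,$$

and the count follows.

Let $F$ be the set of positions where a full table has 0 or 1. Its values on $F$ must lie in $\pi_FU$. If no full table has dimension $t$, then all have smaller dimension. Counting the choices of $F$, the values and the $\bullet$ positions gives (3.1). ■

**LEMMA 3.4.** *There is a constant $c_2\in(0,1)$ with the following property. Let $K\ge1$, $r\le K\log m$, $U\subseteq\{0,1\}^r$ and $|U|\le m$. Let $t$ be an integer with*

$$\log\log m\le t\le c_2K^{-9}\log m.$$

*Then every subspace $V\subseteq\mathbb F_2^U$ of dimension at least $m2^{-t}$ has a full table of dimension $t$.*

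*Proof.* Suppose not. Put $r_0=K\log m$ and $M=(er_0/t)^t$, which bounds the sum in (3.1). Let

$$v=\dim V,\qquad\Gamma=\log(r_0Mm/v)\ge1.$$

Let $N_i\subseteq V$ be the kernel of summing out position $i$, that is, of the table with $*$ at $i$ and $\bullet$ elsewhere. We first show that

$$\sum_i\dim N_i\le4\Gamma v.\tag{3.2}$$

View $U$ as an induced subgraph of the hypercube. Repeatedly delete a point of degree less than $3\Gamma$, and let $U^*$ be what remains.

Every nonempty induced subgraph of a hypercube satisfies $\sum_y2^{-\deg y}\ge1$. To see this, split it into two nonempty parts along a position and use induction; each degree drops by at most one. Apply this inequality to each fiber of $U^*$ over $\pi_FU^*$. Averaging over $F$ gives

$$\mathbb E_F|\pi_FU^*|\le\sum_{y\in U^*}(3/4)^{\deg y}\le m(3/4)^{3\Gamma}\le m2^{-\Gamma},$$

where degrees are taken in $U^*$. By (3.1), the subspace of $V$ supported on $U^*$ has dimension at most $v/r_0$.

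Order $U$ by time of deletion, with $U^*$ last. At most $v/r_0$ leading positions of $V$ lie in $U^*$. If $y$ is a leading position of $N_i$, then its neighbor in direction $i$ is a later point of $U$. So a leading position outside $U^*$ serves fewer than $3\Gamma$ indices $i$. Thus $\sum_i\dim N_i\le3\Gamma v+rv/r_0$, which proves (3.2).

Sum out a position with $\dim N_i\le4\Gamma v/r$. The resulting space has support of size at most $m$ and no full table of dimension $t$. If $\Gamma\le r/8$, the new value of $\Gamma$ is at most $(1+8/r)\Gamma$. Repeat, keeping $r_0$ and $M$ fixed, until at most $\lceil\frac12\log m\rceil$ positions remain. The product of the factors $1+8/r$ is at most $(2K)^8$.

The assumption on $t$ implies $K\le\log m$, so $\log r_0\le2t$. Initially, therefore, $\Gamma\le t\log(8er_0/t)$. Throughout the process,

$$\Gamma\le(2K)^8c_2K^{-9}\log(8eK^{10}/c_2)\log m\le\tfrac1{16}\log m$$

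if $c_2$ is small enough. In particular the condition $\Gamma\le r/8$ holds at every step. At the end $v\le2\sqrt m$, so $\Gamma\ge\frac12\log m-1$. This is a contradiction. ■

Call $U$ *$t$-spanned* if there are at most $m2^{-t}$ tables of dimension $t$, and a set $P\subseteq U$ of size at most $m/\log^2m$, such that no nonzero vector of $\mathbb F_2^U$ vanishes on $P$ and on all these tables. Subsets of a $t$-spanned set are $t$-spanned. We use the following criterion.

> **(S)** Suppose that $|U|\le m$ and that every subspace of $\mathbb F_2^U$ of dimension more than $m/\log^2m$ has a full table of dimension $t$. Then $U$ is $t$-spanned.

To prove it, start with $\mathbb F_2^U$ and repeatedly pass to the kernel of a full table. Each step lowers the dimension by $2^t$. When the dimension is at most $m/\log^2m$, let $P$ be the set of leading positions.

Section 4 needs a version of Theorem 3.1 in which parts of $U$ have only smaller tables. Fix a constant $c\in(0,1)$ and put

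$$i_0=\lceil1.05\log\log m\rceil,\qquad t_i=\lfloor c\,2^{-0.92i}\log m\rfloor\quad(1\le i\le i_0).\tag{3.3}$$

For large $m$, all $t_i$ are at least $(\log m)^{0.03}$.

**PROPOSITION 3.1.** *Let $U\subseteq\{0,1\}^r$, $|U|\le m$ and $1\le B\le m$. Let $U_i\subseteq U$ be $t_i$-spanned for $1\le i\le i_0$, with $U_{i_0}=U$. Let $\mathcal F\subseteq\mathbb N_0^U$ be a known set of vectors with sums at most $Bm$ that contains the hidden vector $x$. Let $2^{e_i}$ be the number of restrictions of members of $\mathcal F$ to $U\setminus U_i$. Then $x$ can be found, with error probability at most $m^{-2}$, using*

$$O_c\left(\frac{m\log2B+\sum_{i\le i_0}2^{0.93i}e_i}{\log m}\right)$$

*adaptive subcube queries.*

Theorem 3.1 follows by taking $c=c_2K^{-9}$ and $U_i=U$, and applying Lemma 3.4 and (S).

**3.1 The algorithm** For $i>i_0$ put $t_i=t_{i_0}$, $U_i=U$ and $e_i=0$. Let the tables $\mathcal T_i$ and the set $P_i$ witness that $U_i$ is $t_i$-spanned. Define

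$$i_1=\lceil11\log\log m\rceil,\quad s=\lceil\log^4m\rceil,\quad L=\log(m^2+1),\quad R_i=\frac{c_1^2\,2^{-i/1000}\,t_i}{100}.$$

For large $m$ we have $R_i\ge2$ for all $i\le i_1$.

The algorithm appears in Figure 1. After each query it removes from $\mathcal F$ the vectors that disagree with the answer. If $\mathcal F$ becomes empty, it stops and fails.

A *block* for a pair $(\tau,\alpha)$ consists of $s$ queries $x[\tau][\alpha][\sigma]$, with independent uniform patterns $\sigma$ over $\{0,1,*\}$. Let $\mathcal F_j$ be the set $\mathcal F$ just before the $j$th query of the block. For $y\in\mathcal F_j$, let $p_{j,\sigma}(y)$ be the fraction of $\mathcal F_j$ that gives the same answer as $y$ to the query $\sigma$. The *loss* of $y$ is

$$\lambda_j(y)=\mathbb E_\sigma\min\left\{L,\ \log\frac1{p_{j,\sigma}(y)}\right\}.$$

It can be computed without asking queries.

```
Algorithm Support Reconstruct

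1. For i = 1, ..., i_1 do
2.    Query x at every point of P_i.
3.    For every τ in T_i and every α in A_{t_i} do
4.       Ask blocks for (τ, α) until some block shrinks F
         by a factor smaller than 2^(s·R_i).
5.       Remove from F every y that has λ_j(y) > R_i + 1
         for all j in this last block.
6. Run the final step.
```

Figure 1: Reconstruction with a known support.

For the *final step*, put $g=\lceil8\log\log m\rceil$. Cut each table of $\mathcal T_{i_1}$ into tables of dimension $g$ by fixing all but $g$ of its $\bullet$ positions in all possible ways. For each of these tables in turn, guess its most frequent value in $\mathcal F$. Test the guess on $\lceil4(3/2)^g\ln m\rceil$ random subcubes of the table. If a test fails, query all $2^g$ cells. Otherwise accept the guess. Output the vector that has the resulting table values and the known values on $P_{i_1}$.

**3.2 Complexity Analysis** We prove Proposition 3.1.

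*Proof. Step 5 rarely removes $x$.* In a block, let $\xi_j=\min\{L,\log(|\mathcal F_j|/|\mathcal F_{j+1}|)\}$. Its expectation given the past is $\lambda_j(x)$. If the block is the last one and $x$ is removed, then $\sum_j(\lambda_j(x)-\xi_j)>s$. By the Azuma–Hoeffding inequality, this has probability $\exp(-\Omega(s/L^2))=\exp(-\Omega(\log^2m))$. Initially $\log|\mathcal F|=O(m\log2B)$, so there are $m^{O(1)}$ blocks in all. Thus $x$ is removed with probability $o(m^{-2})$.

*The size of $\mathcal F$ after stage $i$.* Put $\gamma=2^{-i}$ and $t=t_i$. Fix a pair $(\tau,\alpha)$ and an index $j$ in its last block. Let $Y$ have any distribution on $\{y\in\mathcal F_j:\lambda_j(y)\le R_i+1\}$. Then

$$\mathbb E_\sigma H(Y[\tau][\alpha][\sigma])\le R_i+2.\tag{3.4}$$

This is Gibbs' inequality, applied to the equal mixture of the answer distribution under uniform $\mathcal F_j$ and the uniform distribution on $\{0,\dots,m^2\}$.

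Fix $b\ge0$ and an integer vector $y_0$. At the end of the stage, consider

$$\mathcal G=\{(y-y_0)/2^b\bmod2:\ y\in\mathcal F,\ y\equiv y_0\ (\mathrm{mod}\ 2^b)\},$$

and suppose that it is nonempty. For some $j$, at least a fraction $1/s$ of the elements of $\mathcal G[\tau][\alpha]$ come from vectors $y$ with $\lambda_j(y)\le R_i+1$. Choose one such $y$ for each of these elements, and let $Y$ be uniform among them.

Translation and scaling do not change (3.4). By Lemma 3.1, the rate of $\mathcal G[\tau][\alpha]$ is at most

$$\frac{30(R_i+2)}{c_1t}+\frac{\log s}{2^{c_1t}}<c_1\gamma^{1/1000}.$$

This holds for every $\alpha$, so by Lemma 3.2 the rate of $\mathcal G[\tau]$ is less than $\gamma$.

Now fix the restriction of $y\in\mathcal F$ to $U\setminus U_i$. Its values on $P_i$ are known, and the tables of $\mathcal T_i$ have at most $m$ cells in all. Since $U_i$ is $t$-spanned, each value of $y\bmod2^b$ has at most $2^{\gamma m}$ extensions to $y\bmod2^{b+1}$.

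Use this for all $b<b_0=i+\lceil\log B\rceil$. The vector $\lfloor y/2^{b_0}\rfloor$ is nonnegative and has sum at most $\gamma m$, so it has $2^{O(i\gamma m)}$ possible values. After stage $i$, therefore,

$$\log|\mathcal F|\le e_i+O(i2^{-i}m\log2B).\tag{3.5}$$

*The cost of the stages.* In stage $i$, step 2 and the last blocks use at most $m/\log^2m+sm2^{-c_1t_i}$ queries. Over all stages this is $o(m/\log m)$.

The other blocks use at most $(\log|\mathcal F|)/R_i$ queries, where $\mathcal F$ is taken at the start of the stage. We have $R_i=\Omega_c(2^{-0.93i}\log m)$. By (3.5) and the convergence of $\sum_i i2^{-0.07i}$, the total is within the claimed bound.

*The final step.* A nonzero vector on $\{0,1\}^g$ has a nonzero sum on a random subcube with probability at least $(2/3)^g$. Indeed, among its two halves and their sum, at least two are nonzero. So a wrong guess is accepted with probability at most $m^{-4}$.

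The tests use $O(m(3/4)^g\log m)=o(m/\log m)$ queries. Each rejected guess at least halves $\mathcal F$. By (3.5), $\log|\mathcal F|=O(m/\log^{9.5}m)$ at the start of this step. Since $2^g\le2\log^8m$, rejected guesses cost $o(m/\log m)$ queries.

Finally, the table values and the values on $P_{i_1}$ determine $x$. Otherwise the difference of two solutions, divided by the largest possible power of two, would contradict that $U$ is spanned. ■

## 4 The Main Algorithm

For long words, Theorem 3.1 is not enough. On the support $\{1^j0^{m-j}:j\in[m]\}$, every subcube is an interval. Telling the vector $1010\cdots$ from all its adjacent transpositions then takes $\Omega(m)$ queries. Nevertheless, the cost of an average position remains $O(m/\log m)$.

**THEOREM 4.1.** *A multiset of $m$ words of length $\ell>4\log m$ can be reconstructed without error using an expected $O(m\ell/\log m)$ adaptive subcube queries.*

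The algorithm first permutes the positions uniformly at random. Put

$$r^*=\min\{\ell,\lceil\log^3m\rceil\},\qquad\Lambda=\log^6m.$$

Hidden words are always counted with multiplicity. A prefix is *heavy* if more than $\Lambda$ words start with it. Let $p$ be a prefix of length at most $r^*$ that occurs, is not heavy, and has all its proper prefixes heavy. The words that start with $p$ form a *cluster* of *depth* $|p|$. Clusters are disjoint, and there are at most $2r^*m/\Lambda$ of them.

The cluster with prefix $p$ is *$\varepsilon$-steep* if, for every $j\le|p|$ and uniform $F\subseteq[j]$,

$$\Pr_F\big[\text{fewer than }2^{\varepsilon j/4}\text{ words agree with }p\text{ on }F\big]\le\Lambda2^{-\varepsilon j/4}.\tag{4.1}$$

This property depends only on the first $|p|$ positions of the hidden words.

We show that steep clusters admit large tables, and that the other clusters are nearly constant. In both lemmas, $\varepsilon=2^{-i}$ with $1\le i\le i_0$.

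**LEMMA 4.1.** *If $c$ in (3.3) is a sufficiently small absolute constant, the following holds for every $r\le r^*$. The set $W$ of length $r$ prefixes of the words in $\varepsilon$-steep clusters of depth at most $r$ is $t_i$-spanned.*

*Proof.* Write $t=t_i$. By (S), it suffices to find a full table of dimension $t$ for any $V\subseteq\mathbb F_2^W$ of dimension more than $m/\log^2m$.

Let $V^{(j)}$ be the subspace of $V$ supported on clusters of depth at least $j$. For some $j$, we have $\dim V^{(j)}-\dim V^{(j+1)}\ge(\dim V)/r$. This difference is the dimension of the restriction of $V^{(j)}$ to the clusters of depth $j$. Order these coordinates cluster by cluster. At least $(\dim V)/(r\Lambda)$ clusters $C$ contain the leading position of the restriction of some $z_C\in V^{(j)}$.

The support of $z_C$ inside $C$ has at most $\Lambda$ points. By repeatedly keeping the smaller side of a nontrivial split, we isolate one of these points by fixing at most $\log\Lambda$ of the positions $j+1,\dots,r$. There are at most $(2r+1)^{\log\Lambda}$ such patterns. Let $\sigma\in\{0,1,*\}^{r-j}$ be the one used most often.

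For the clusters that use $\sigma$, the vector $z_C[\bullet^j\sigma]$ equals 1 at the prefix of $C$. It equals 0 at the prefixes of earlier clusters of depth $j$. These vectors are therefore independent, and $V'=V^{(j)}[\bullet^j\sigma]$ satisfies

$$\dim V'\ge m2^{-O((\log\log m)^2)}\ge m2^{-t}.$$

It is supported on the set $W'$ of length $j$ prefixes of $\varepsilon$-steep clusters of depth at least $j$.

Put $K=\varepsilon^{-1/10}$. If $j\le K\log m$, then Lemma 3.4 applies to $V'$, because $t\le c_2\varepsilon^{0.9}\log m$.

Suppose that $j>K\log m$ and that $V'$ has no full table of dimension $t$. For any $F\subseteq[j]$, at most $m2^{-\varepsilon j/4}$ patterns on $F$ are matched by at least $2^{\varepsilon j/4}$ words. Together with (4.1), this gives

$$\mathbb E_F|\pi_FW'|\le(1+\Lambda)m2^{-\varepsilon j/4}.$$

Since $1+\Lambda\le2^t$, inequality (3.1) implies $\varepsilon y\le4\log(4ey)$, where $y=j/t$. On the other hand $y\ge\varepsilon^{-1.02}/c\ge1$, and so $\varepsilon y\ge c^{-50/51}y^{1/51}$. For small enough $c$, these two bounds are incompatible for all $y\ge1$. ■

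The *spread* of a multiset of words is the sum, over all $\ell$ positions, of the number of words that have the minority bit there. It is at most the sum, over the words, of the Hamming distance to the farthest word of the multiset.

**LEMMA 4.2.** *Over the random order of the positions:*

1. *The clusters that are not $\varepsilon$-steep have expected total spread at most $2\varepsilon m\ell$.*
2. *The classes of words with equal prefixes of length $r^*$ have expected total spread $O(m\ell/\log^2m)$.*

*Proof.* Fix a hidden word $w$ and $j\le r^*$. Let $A_j$ be the event that some word at distance at least $\varepsilon\ell$ from $w$ agrees with $w$ on $[j]$. Let $f_j$ be the probability in (4.1), with $w$ in place of $p$. It is a function of the order.

Choose $F$, and reveal first the positions indexed by $F$. Suppose that fewer than $2^{\varepsilon j/4}$ words agree with $w$ there. Each far word among them agrees with $w$ on the rest of $[j]$ with probability at most $(1-\varepsilon)^{j-|F|}$. Therefore

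$$\mathbb E[f_j\mathbf 1_{A_j}]\le2^{\varepsilon j/4}(1-\varepsilon/2)^j\le2^{-\varepsilon j/4}.$$

By Markov's inequality, the probability that $A_j$ holds and (4.1) fails is at most $1/\Lambda$.

If the cluster of $w$ contains a word far from $w$, then $A_j$ holds for every $j$ up to its depth. So the probability that $w$ lies in such a cluster, and that the cluster is not $\varepsilon$-steep, is at most $r^*/\Lambda\le\varepsilon$. This proves part 1.

For part 2 we may assume $r^*<\ell$. Two words at distance at least $3\ell\ln m/r^*$ share their first $r^*$ bits with probability at most $m^{-3}$. The expected total spread is thus at most $m\ell(3\ln m/r^*+1/m)$. ■

The algorithm learns one position at a time. Suppose that the multiset of length $j$ prefixes is known, and put $r=\min\{j,r^*\}$. For a prefix $p$, let $x(p)$ be the number of words that start with $p$ and have a 1 in position $j+1$. A subcube query to $x$ is one query to the hidden multiset. Figure 2 shows how $x$ is found. It uses only clusters of depth at most $r$.

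```
Algorithm Next Position

1. Query x on every heavy prefix of length r and on every cluster.
2. In every cluster that is not 2^(-i_0)-steep, find x on the
   prefixes of length r by Lemma 2.1, searching for the minority bit.
3. Find x on the remaining prefixes of length r by Proposition 3.1.
4. If j > r, refine each prefix of length r to the prefixes of
   length j by Lemma 2.1, searching for its minority bit.
```

Figure 2: Extending the known prefixes by one position.

In step 3, $U$ is the set of remaining prefixes, and $U_i$ consists of those that lie in $2^{-i}$-steep clusters. By Lemma 4.1, $U_i$ is $t_i$-spanned. We take $B=1$. The set $\mathcal F$ consists of the nonnegative integer vectors that are bounded by the known multiplicities and have the cluster sums found in step 1. The contributions from outside $U$ are known and are subtracted from each answer.

**4.1 Complexity Analysis** We prove Theorem 4.1.

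*Proof.* We first bound the cost when every position starts from correct data.

Step 1 costs $O(r^*m/\Lambda)=O(m/\log^3m)$ queries per position. By Lemmas 2.1 and 4.2, step 2 has expected total cost

$$O(2^{-i_0}m\ell\log\Lambda)=o(m\ell/\log m),$$

and step 4 has expected total cost $O(m\ell/\log m)$.

For step 3, let $w_i$ be the total number of minority bits, in the current position, in the clusters that are not $2^{-i}$-steep. Choosing which words carry these bits determines $x$ on $U\setminus U_i$. Hence

$$e_i\le\log\binom m{w_i}\le iw_i+2^{1-i}m,$$

where we used $\binom m{w_i}2^{-iw_i}\le(1+2^{-i})^m$. By Lemma 4.2, the expected sum of $e_i$ over all positions is $O(i2^{-i}m\ell)$. By Proposition 3.1, step 3 has expected total cost

$$O\left(\frac{m\ell}{\log m}\Big(1+\sum_i i2^{-0.07i}\Big)\right)=O\left(\frac{m\ell}{\log m}\right).$$

It remains to remove the errors. Any position can be learned directly with at most $m$ queries, one for each known prefix. If Figure 2 has used $m$ queries on a position, switch to the direct method. This at most doubles the cost.

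After each batch of $\lceil\log m\rceil$ positions, and at the end, query the multiplicity of every claimed prefix. The claimed multiplicities sum to $m$, so the check passes only if they are correct. If it fails, or if an inconsistency arises earlier, redo the batch directly.

The checks cost $O(m\ell/\log m)$ in all. A batch fails with probability $O(m^{-2}\log m)$ and then costs $O(m\log m)$, which is negligible. ■

## 5 Open Problems

Our algorithm stores exponentially many candidates. Can the bound of Theorem 1.1 be attained in polynomial time? We do not know this even for subsets of $\{0,1\}^d$, where time $2^{O(d)}$ would count as polynomial.

We also do not know whether the bound can be attained deterministically or non-adaptively. Lemma 3.1 controls Shannon entropy, and a union bound over all inputs would need much stronger anti-concentration.

## Appendix A

We prove Theorem 1.1.

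With $q$ queries, an algorithm identifies a uniformly random input with probability at most $(m+1)^q/\binom{N+m-1}m$. Since $k(N,m)\ge1$, this gives the lower bound.

For the upper bound, we can query all $N$ points, or learn each position directly with $m$ queries. One of these methods uses $O(k(N,m))$ queries if $m\ge N^2$, or if $m$ or $N$ is bounded. Assume that none of these conditions holds.

Encode $V_i$ by the integers $0,\dots,|V_i|-1$, least significant bit first. Let $N_j$ be the number of length $j$ prefixes of the $N$ valid words. Each position at most doubles this number. It doubles it exactly, except possibly at the last bit of a symbol with at least two bits. Hence

$$N_{j+1}\le2N_j\le N_{j+2}.$$

*Case 1: $N\le m<N^2$.* Apply Theorem 3.1 to the set of valid words, with size parameter $N$, $K=2$ and $B=m/N$. It uses $O(N\log(2m/N)/\log N)=O(k(N,m))$ queries.

*Case 2: $m<N$ and $\ell\le4\log m$.* Let $j$ be largest with $N_j\le m$. Then $N_j>m/2$, so $\ell-j\le2\log(2N/m)+1$. One application of Theorem 3.1, with $K=4$ and $B=1$, finds the multiplicities of the length $j$ prefixes. For each further position, one more application finds how many words continue each occurring prefix with a 1. The total is $O(m\log(2N/m)/\log m)$ queries, and the error probability is $O(m^{-2}\log m)$.

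*Case 3: $\ell>4\log m$.* Here $N>m^2$, so $\ell\le2\log N\le4\log(N/m)$. Apply Theorem 4.1, and stop after three times its bound on the expected number of queries. ■

## Appendix B

We show that Theorem 1.1 fails for hypergraphs that are not partite.

Let $G$ have as edges all nonempty subsets of $[n]$ of even size, so that $m=2^{n-1}-1$. For a nonempty proper subset $T\subset[n]$, obtain $G_T$ from $G$ by deleting the even supersets of $T$ and adding the odd ones. The answer to an additive query $S$ changes by

$$-\sum_{T\subseteq e\subseteq S}(-1)^{|e|},$$

which is zero unless $S=T$. In particular, $G_T$ also has $m$ edges.

An algorithm with success probability $2/3$ must therefore, on input $G$, ask each such $T$ with probability at least $1/3$. It needs $\Omega(2^n)$ queries, while the information theoretic bound is $O(2^n/n)$. ■
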